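# A Single-Loop Stochastic Algorithm with Optimal Blockwise Complexity for Nonconvex–Strongly Concave Minimax Optimization beyond Lipschitz Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gao and Liu proved an $\mathcal O(\epsilon^{-4}\log(1/(\epsilon\delta)))$ high-probability complexity for nonconvex–strongly concave minimax problems under $(L_0,L_1)$-smoothness. Their theorem requires light-tailed noise, a warm start, and a uniform bound on the dual gradient at the inner maximizer. We give a single-loop variant of their algorithm that needs none of these. If the noise has a finite $p$-th moment, $p\in(1,2]$, and $q=p/(p-1)$, the average primal gradient norm is at most $\epsilon$ with probability $1-\delta$ after $\mathcal O(\epsilon^{-2-q}+\epsilon^{-q}\log(1/\delta))$ stochastic gradient evaluations. Both terms are necessary. For unconstrained problems and small $\epsilon$, we also determine the cost of finding one $\epsilon$-stationary point, up to a factor depending only on $p$, in terms of the separate smoothness and noise constants of the two blocks. This cost has a phase transition between weak and strong coupling. The same cost suffices for stationarity in expectation. For $p=2$, this improves the rate $T^{-1/7}$ of Gao and Liu to $T^{-1/4}$ without a bounded-gradient assumption.

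## 1 Introduction

This paper concerns the problem
$$\min_{x\in\mathbb R^n}\max_{y\in\mathcal Y}\ \mathcal L(x,y),\tag{1}$$
where $\mathcal Y\subseteq\mathbb R^{n'}$ is closed and convex, $\mathcal L$ is $\mu$-strongly concave in $y$, and only stochastic gradients are available. The goal is a point with $\|\nabla\Phi(x)\|\le\epsilon$, where $\Phi=\max_{y\in\mathcal Y}\mathcal L(\cdot,y)$.

Most known results assume one Lipschitz constant $L$ for the whole gradient and use $\kappa=L/\mu$. With bounded variance, SGDA needs $\mathcal O(\kappa^3\epsilon^{-4})$ samples [9]. SAPD+ [19] and the single-loop method SPDE [15] need $\mathcal O(\kappa\epsilon^{-4})$ for Moreau-envelope stationarity. Matching lower bounds appear in [12, 18, 20], and Wu et al. [12] characterize the constant-probability complexity up to logarithms. For light tails, Laguel et al. [8] obtain a leading term $\kappa^2\epsilon^{-4}$ with an additive cost of confidence. For noise with a $p$-th moment and $q=p/(p-1)$, Liu and Luo [10] and Zhu et al. [21] obtain $\kappa^{q+1}\epsilon^{-2-q}$ with nested loops. The single-loop bound in [21] has $\kappa^{q+2}$, while the lower bound there has $\kappa^{1/3}$.

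The $(L_0,L_1)$ condition of Zhang et al. [16] lets the curvature grow with the gradient. For generalized smooth minimax problems, Xian et al. [13] obtain $\mathcal O(\epsilon^{-4})$ with polynomial dependence on $1/\delta$. Gao and Liu [6, Theorem 3.5] show that their algorithm NSGDA-M satisfies
$$\frac1T\sum_{t<T}\|\nabla\Phi(x^t)\|\le C\Big(\frac{\log(2T/\delta)}T\Big)^{1/4}\tag{2}$$
with probability $1-\delta$, for large $T$. They assume bounded primal noise, sub-Gaussian dual noise, an accurate initial dual point, and a uniform bound on the dual gradient at the inner maximizer. The constant in their proof leads to a sample count of order at least $\kappa^4$.

We improve this theorem by adding clipping, a look-ahead query point and a dual safeguard to NSGDA-M. Let $L_{x,0}$ and $L_y$ be the block smoothness constants, $\sigma_x,\sigma_y$ the noise levels, and $\Delta$ the initial gap (see Section 2). Put
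$$L_c=\min\{L_{x,0},L_y\},\qquad \Lambda=\min\Big\{L_{x,0},\frac{L_c^2}\mu\Big\},\qquad \mathcal C=\Delta\Big(L_{x,0}\,\sigma_x^q+\frac{\Lambda^{1+q/2}}{\mu^{q/2}}\,\sigma_y^q\Big).\tag{3}$$
Without the four assumptions just listed, we prove the following.

- The right side of (2) can be replaced by $C\big(T^{-1/(q+2)}+(\log(e/\delta)/T)^{1/q}\big)$ (Theorem 3.6).
- One $\epsilon$-stationary point can be found at leading cost $\mathcal C\epsilon^{-2-q}$, with high probability and in expectation (Theorems 3.8 and 3.9).
- The first rate is optimal in $(T,\delta)$. For unconstrained problems with $L_{y,0}\ge6\mu$, the coefficient $\mathcal C$ is also optimal (Theorem 4.1).

For $p=2$, the optimal leading cost is
$$\frac{\Delta}{\epsilon^4}\Big(L_{x,0}\,\sigma_x^2+\min\Big\{\frac{L_{x,0}^2}{\mu},\frac{L_c^4}{\mu^3}\Big\}\sigma_y^2\Big).$$
Thus primal noise is never multiplied by a condition number, and the cost of dual noise changes form at $L_c^2=\mu L_{x,0}$. A model with one Lipschitz constant sees only one side of this transition. In that model (3) gives $\kappa^{q/2}$, which closes the gap left in [10, 21].

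Like (2), our bounds concern sufficiently small $\epsilon$, and the parameters use the problem constants. The accuracy threshold and the lower-order constants are not optimized and can be exponential in some of the data. For a single output point, the confidence term carries a power of $\log\log(1/\delta)$ that we do not show to be necessary.

Section 2 gives the algorithm and the assumptions. Section 3 proves the upper bounds, with high probability in Subsection 3.1 and in expectation in Subsection 3.2. Section 4 proves the lower bounds.

**Notation.** Norms are Euclidean, $\mathbb B(z,r)$ is a closed ball, and $s_+=\max\{s,0\}$. The map $\operatorname{clip}_\tau$ is the projection onto $\mathbb B(0,\tau)$, and $0/\|0\|:=0$. We write $\mathbb E_t$ for expectation given the history $\mathcal F_t$ before iteration $t$. Positive constants $C_p,c_p$ depend only on $p$. Positive constants $C_*,c_*$ depend only on the constants in Assumptions 1–5 and may change between occurrences.

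## 2 Preliminaries and Algorithm

**Algorithm 1 (Look-ahead NSGDA-M).**

*Input:* $T$; stepsizes $\eta,\gamma_x,\gamma_y$; look-ahead $\theta\ge0$; thresholds $\tau_x,\tau_y,\tau_w,\tau_m$; radius $D$.

*Initialization:* $x^0$, $w^0=y^0\in\mathcal Y$, $m^0=0$.

For $t=0,\dots,T-1$:

1. Set $\tilde x^t=x^t-\theta m^t$ and $\mathcal Y_t=\mathcal Y\cap\mathbb B(w^t,3D)$. Draw fresh samples $\xi^t,\bar\xi^t$.
2. $x^{t+1}=x^t-\eta\,m^t/\|m^t\|$.
3. $m^{t+1}=\operatorname{clip}_{\tau_m}\big((1-\gamma_x)m^t+\gamma_x\operatorname{clip}_{\tau_x}G_x(\tilde x^t,y^t,\xi^t)\big)$.
4. $y^{t+1}=\operatorname{proj}_{\mathcal Y_t}\big(y^t+\frac{\gamma_y}\mu\operatorname{clip}_{\tau_y}G_y(\tilde x^t,y^t,\xi^t)\big)$.
5. $w^{t+1}=\operatorname{proj}_{\mathcal Y}\big(w^t+\frac{\gamma_y}\mu\operatorname{clip}_{\tau_w}G_y(x^t,w^t,\bar\xi^t)\big)$.

Each iteration uses two oracle calls. When $\theta>0$, the pair $(m^t,y^t)$ follows the solution of a proximal saddle problem centered at $x^t$. This is related to smoothed GDA [14, 17] and to the Moreau-envelope analysis of [4]. Cutkosky and Mehta [2] use a displaced query point in normalized momentum for a different purpose.

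The safeguard $w^t$ is clipped at a level independent of $\epsilon$. It is only a coarse estimate of the inner maximizer, but it is very unlikely to move far from it. This keeps $y^t$ in a region of bounded curvature.

Let $y^*(x)$ be the inner maximizer and $\Phi^*=\inf\Phi$.

**Assumption 1.** $\Phi(x^0)-\Phi^*\le\Delta$ and $\|y^0-y^*(x^0)\|\le D$, for some $\Delta,D>0$.

**Assumption 2.** $\mathcal Y$ is nonempty, closed and convex, and each $\mathcal L(x,\cdot)$ is $\mu$-strongly concave on $\mathbb R^{n'}$.

**Assumption 3.** $\mathcal L$ is differentiable. For $\bullet\in\{x,y\}$ let $\ell_\bullet=L_{\bullet,0}+L_{\bullet,1}\|\nabla_\bullet\mathcal L\|$, with positive constants, and let $L_1=\max\{L_{x,1},L_{y,1}\}$. Whenever $\|\mathbf u-\mathbf u'\|\le1/L_1$,
$$\|\nabla_\bullet\mathcal L(\mathbf u)-\nabla_\bullet\mathcal L(\mathbf u')\|\le\ell_\bullet(\mathbf u)\|\mathbf u-\mathbf u'\|.$$

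**Assumption 4.** One of the following holds.

- (a) $\|\nabla_y\mathcal L(x,y^*(x))\|\le B$ for all $x$. In this case $L_y:=L_{y,0}+L_{y,1}B$.
- (b) $\operatorname{diam}\mathcal Y\le D$ and $\|\nabla_y\mathcal L(x^0,y^0)\|\le B$. In this case $L_y:=\infty$.

**Assumption 5.** There are $p\in(1,2]$ and $\sigma_x,\sigma_y>0$ such that, at every query and conditionally on the past, $\mathbb EG_\bullet=\nabla_\bullet\mathcal L$ and $\mathbb E\|G_\bullet-\nabla_\bullet\mathcal L\|^p\le\sigma_\bullet^p$.

The radius $D$ is arbitrary, so there is no warm start. Assumption 4 is automatic in both settings of [6]: case (a) holds with $B=0$ if $\mathcal Y=\mathbb R^{n'}$, and case (b) covers every compact $\mathcal Y$. In case (b) we have $\mathcal Y_t=\mathcal Y$, so Step 5 can be omitted.

We write $L=L_{x,0}$ and $q=p/(p-1)\ge2$. We call the coupling *strong* if $L_c^2\ge\mu L$, so that $\Lambda=L$, and *weak* otherwise.

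## 3 Convergence Analysis

We begin with three deterministic lemmas. Let $\ell_c=\min\{\ell_x,\ell_y\}$, $\bar\Delta=4000\Delta$, and $S=\{x:\Phi(x)\le\Phi^*+\bar\Delta\}$.

**Lemma 3.1.** Under Assumptions 1–4:

(i) For all $\mathbf u,\mathbf u'$, we have $\ell_\bullet(\mathbf u')\le e^{L_1\|\mathbf u-\mathbf u'\|}\ell_\bullet(\mathbf u)$. On any segment, $\nabla_\bullet\mathcal L$ is Lipschitz with constant $\max\ell_\bullet$, the maximum being over that segment.

(ii) On a segment with $y$ fixed, $\nabla_y\mathcal L$ is also Lipschitz with constant $\max\ell_x$. The same holds with $x$ and $y$ exchanged.

(iii) $\mu\|y^*(x)-y^*(x')\|\le\|\nabla_y\mathcal L(x,y^*(x))-\nabla_y\mathcal L(x',y^*(x))\|$, and $\nabla\Phi(x)=\nabla_x\mathcal L(x,y^*(x))$.

(iv) On $S$ we have $\|\nabla\Phi\|\le\Gamma$, where
$$\Gamma=\frac L{L_1}+2L_1\Big(1+\frac{L_y}\mu\Big)\bar\Delta\ \text{ in case (a)},\qquad \Gamma=\frac L{L_1}e^{4L_1^2(1/L+1/\mu)\bar\Delta}\ \text{ in case (b)}.$$

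*Proof.* For nearby points, Assumption 3 gives $\ell_\bullet(\mathbf u')\le(1+L_1\|\mathbf u-\mathbf u'\|)\ell_\bullet(\mathbf u)$. Subdividing a segment proves (i).

For (ii), integrate $\nabla_x\mathcal L(\cdot,y+h)-\nabla_x\mathcal L(\cdot,y)$ along $[x',x]$. For small $h$ this gives
$$|\mathcal L(x,y+h)-\mathcal L(x,y)-\mathcal L(x',y+h)+\mathcal L(x',y)|\le(\max\ell_x)\|h\|\|x-x'\|.$$
Divide by $\|h\|$ and let $h\to0$ along any direction.

The inequality in (iii) follows by adding the two optimality conditions and using strong concavity at $x'$, as in [6, Lemma 3.1]. Hence $y^*$ is continuous. The difference $\Phi(x')-\Phi(x)$ lies between the values of $\mathcal L(x',y)-\mathcal L(x,y)$ at $y=y^*(x)$ and at $y=y^*(x')$. This gives the gradient formula.

By (i)–(iii), $\nabla\Phi$ is locally Lipschitz, with pointwise modulus at most $\ell_x(1+\ell_c/\mu)$ evaluated at $(x,y^*(x))$. Start the flow $\dot x=-\nabla\Phi/\|\nabla\Phi\|$ at a point of $S$ where $g:=\|\nabla\Phi\|>L/L_1$, and stop it when $g=L/L_1$. Since $\dot\Phi=-g$, it stops in finite time and $\int g\le\bar\Delta$. Along the flow, $L\le\ell_x\le2L_1g$. Therefore $|\dot g|\le2L_1(1+L_y/\mu)g$ in case (a), and $|\dot g|/g\le4L_1^2(1/L+1/\mu)g$ in case (b). Integration proves (iv). ∎

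Fix a resolution $\alpha\in(0,1]$, which will be proportional to $\epsilon$. Define
$$E=e^{1+19L_1D},\quad H=E(L+L_1\Gamma),\quad M=\frac H{L_{x,1}},\quad H_\Phi=H\Big(1+\frac H\mu\Big),\quad\lambda=8L,\quad\chi_0=\sqrt{\lambda/\mu},$$
$$R=\min\Big\{\frac1{16L_1},\frac{\mu D}{2H},\frac{\min\{L,\mu\}}{2L_1H},\frac\Delta{2M}\Big\},\qquad\rho=\lambda R,\qquad K=1+\frac{H(1+2\chi_0)}\lambda .$$
Let $H_y=EL_y$ in case (a), and $H_y=E\big(L_{y,0}+L_{y,1}(B+H\Delta/\alpha)\big)$ in case (b). Only $H_y$ depends on $\alpha$, and $H_y\le C_*/\alpha$.

For $z\in S$, put $\mathcal N(z)=\mathbb B(z,1/L_1)\times\mathbb B(y^*(z),18D)$. Lemma 3.1 gives two facts that we use throughout.

- On $\mathcal N(z)$ we have $\ell_x\le H$ and $\|\nabla_x\mathcal L\|\le M$. There, $\nabla_x\mathcal L$ is $H$-Lipschitz and $\nabla_y\mathcal L$ is $H$-Lipschitz in $x$.
- On $\mathbb B(z,2R)$, the map $y^*$ stays within $D$ of $y^*(z)$ and is $(H/\mu)$-Lipschitz. There, $\|\nabla\Phi\|\le M$ and $\nabla\Phi$ is $H_\Phi$-Lipschitz.

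Call $z\in S$ *admissible* if $\ell_y\le H_y$ on $\mathcal N(z)$. Let
$$\beta_x(y,y')=\mathcal L(x,y')+\langle\nabla_y\mathcal L(x,y'),y-y'\rangle-\mathcal L(x,y)\ \ge\ \tfrac\mu2\|y-y'\|^2 .$$
If $z$ is admissible, $\|x-z\|\le1/L_1$ and $y,y'\in\mathbb B(y^*(z),6D)$, then
$$\|\nabla_y\mathcal L(x,y)-\nabla_y\mathcal L(x,y')\|^2\le2H_y\,\beta_x(y,y').\tag{4}$$
To see this, take a gradient step with stepsize $1/H_y$ on the nonnegative function $\beta_x(\cdot,y')$, starting at $y$. The step has length at most $12D$, so it stays in $\mathcal N(z)$ and the descent lemma applies.

For $z\in S$, define the truncated envelope
$$\Psi(z)=\min_{\|m\|\le\rho}\Big\{\Phi(z-m/\lambda)+\frac{\|m\|^2}{2\lambda}\Big\}.$$
Let $\hat m$ be a minimizer, and put $\hat x=z-\hat m/\lambda$, $\hat y=y^*(\hat x)$ and $g(z)=\|\nabla\Phi(\hat x)\|$. The optimality condition is
$$\nabla\Phi(\hat x)=(1+\nu)\hat m,\qquad 0\le\nu\le g(z)/\rho,\qquad\nu=0\ \text{ if }\|\hat m\|<\rho.\tag{5}$$
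We encode a pair $(m,y)$ as $v=(m,\mu\chi_0y)$, and write $\hat v(z)$ for the encoding of $(\hat m,\hat y)$. Set
$$F_z(v)=\big(m-\nabla_x\mathcal L(z-m/\lambda,y),\ -\chi_0\nabla_y\mathcal L(z-m/\lambda,y)\big).$$
Let $\mathcal V(z)$ consist of those $v$ with $\|m\|\le\rho$ and $y\in\mathcal Y\cap\mathbb B(y^*(z),6D)$.

Part (iii) below extends a stability bound known for smooth regularized saddle problems; see [15, Lemma 2].

**Lemma 3.2.** Let $z\in S$ and $v\in\mathcal V(z)$.

(i) The minimizer $\hat m$ is unique, and
$$\langle F_z(v)-F_z(\hat v),v-\hat v\rangle\ge\tfrac12\|v-\hat v\|^2-\tfrac\nu{16}\|m-\hat m\|^2+\tfrac\lambda2\beta_{\hat x}(y,\hat y).\tag{6}$$

(ii) $\|\hat m\|\le2\|\nabla\Phi(z)\|$ and $\|\nabla\Phi(z)\|\le(1+H_\Phi/\lambda)g(z)$.

(iii) If $z'\in S$ and $\|z'-z\|\le R/(8K)$, then $\|\hat v(z')-\hat v(z)\|\le\lambda\big(1+4Kg(z)/\rho\big)\|z'-z\|$.

*Proof.* (i) Put $x=z-m/\lambda$, $s=\|x-\hat x\|\le2R$ and $r=\|y-\hat y\|$. The left side of (6) equals
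$$\|m-\hat m\|^2+\lambda\big[a_1+a_2+\beta_x(\hat y,y)+\beta_{\hat x}(y,\hat y)\big],$$
where
$$a_1=\mathcal L(\hat x,y)-\mathcal L(x,y)-\langle\nabla_x\mathcal L(x,y),\hat x-x\rangle,\qquad a_2=\mathcal L(x,\hat y)-\mathcal L(\hat x,\hat y)-\langle\nabla_x\mathcal L(\hat x,\hat y),x-\hat x\rangle.$$
We have $\ell_x(\hat x,\hat y)\le L+L_1g(z)$ and $\ell_x(x,y)\le\ell_x(\hat x,\hat y)+L_1H(s+r)$. By Assumption 3 and the choice of $R$,
$$a_1+a_2\ge-(L+L_1g(z))s^2-L_1HR(s^2+sr)\ge-\big(\tfrac74L+L_1g(z)\big)s^2-\tfrac\mu4r^2.$$
The two $\beta$ terms sum to at least $\frac{3\mu}4r^2+\frac12\beta_{\hat x}(y,\hat y)$. Also $\lambda s=\|m-\hat m\|$ and $L_1g(z)\le\lambda(1+\nu)/16$. Since $1-\frac7{32}-\frac1{16}\ge\frac12$, inequality (6) follows.

If $\nu>0$, then $\|m\|\le\|\hat m\|$. Hence in all cases
$$-\nu\langle\hat m,m-\hat m\rangle\ge\tfrac\nu2\|m-\hat m\|^2\qquad(\|m\|\le\rho).\tag{7}$$
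Together with the optimality of $\hat y$, this gives $\langle F_z(\hat v),v-\hat v\rangle\ge\frac\nu2\|m-\hat m\|^2$ whenever $\|m\|\le\rho$ and $y\in\mathcal Y$. Adding (6) yields
$$\langle F_z(v),v-\hat v\rangle\ge\tfrac12\|v-\hat v\|^2\qquad(v\in\mathcal V(z)).\tag{8}$$
Let $z'$ be as in (iii), and let $\hat v'$ come from any minimizer at $z'$. Then $\hat v'\in\mathcal V(z)$ and $\langle F_{z'}(\hat v'),\hat v'-\hat v\rangle\le0$. By (8),
$$\|\hat v'-\hat v\|\le2\|F_z(\hat v')-F_{z'}(\hat v')\|\le2\lambda K\|z'-z\|\le\rho/4.\tag{9}$$
Taking $z'=z$ proves uniqueness.

(ii) Apply (8) to the pair $(0,y^*(z))$. Its left side is at most $\|\nabla\Phi(z)\|\|\hat m\|$, which gives the first bound. The second follows from $\|\hat x-z\|\le g(z)/\lambda$.

(iii) If $g(z)>\rho/2$, use (9). Otherwise (9) shows that both minimizers are interior. Then $\nabla\Phi(\hat x)=\hat m$, $\nabla\Phi(\hat x')=\hat m'$, and $\ell_x\le L+L_1\rho\le\lambda/4$ at both pairs. Therefore
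$$\Phi(\hat x')\ge\mathcal L(\hat x',\hat y)+\tfrac\mu2\|\hat y'-\hat y\|^2\ge\Phi(\hat x)+\langle\hat m,\hat x'-\hat x\rangle-\tfrac\lambda8\|\hat x'-\hat x\|^2+\tfrac\mu2\|\hat y'-\hat y\|^2 .$$
Add the symmetric inequality and multiply by $\lambda$. With $u=\hat m'-\hat m$ and $h=\lambda(z'-z)$, we obtain
$$\lambda\mu\|\hat y'-\hat y\|^2\le\langle u,h-u\rangle+\tfrac14\|h-u\|^2\le\tfrac12\|h\|^2-\tfrac12\|u\|^2 .$$
Thus $\|\hat v'-\hat v\|\le\|h\|$. ∎

**Lemma 3.3.** Let $z$ be admissible, $v\in\mathcal V(z)$, and $\mathcal Y'\subseteq\mathcal Y$ closed and convex. Let $0<\gamma\le\bar\gamma:=\min\{1/(6K^2),\mu/(6H_y),\rho/M\}$.

(i) Suppose $\hat y\in\mathcal Y'$, and let $\Pi$ be the projection onto $\mathbb B(0,\rho)\times\mu\chi_0\mathcal Y'$. There are a vector $P$ and a matrix $A$, with $\|P\|\le(1-\gamma/4)\|v-\hat v\|$ and $\|A\|\le1$, such that for every $\zeta$,
$$\|\Pi(v-\gamma F_z(v)+\gamma\zeta)-\hat v\|\le\|P+\gamma A\zeta\|.$$

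(ii) Suppose $y^*(z)\in\mathcal Y'$. There is $P$ with $\|P\|\le(1-\gamma/4)\|y-y^*(z)\|$ such that for every $\zeta$,
$$\big\|\operatorname{proj}_{\mathcal Y'}\big(y+\tfrac\gamma\mu(\nabla_y\mathcal L(z,y)+\zeta)\big)-y^*(z)\big\|\le\|P+\gamma\zeta/\mu\|.$$

*Proof.* (i) For any $a$ and $m^+=\operatorname{clip}_\rho a$, the projection inequality and (7) give
$$\|m^+-\hat m\|^2\le\langle a-\hat m,m^+-\hat m\rangle\le\langle a-(1+\gamma\nu)\hat m,m^+-\hat m\rangle-\tfrac{\gamma\nu}2\|m^+-\hat m\|^2 .$$
Here $(1+\gamma\nu)\hat m$ is the first block of $\hat v-\gamma F_z(\hat v)$. The second block of this vector projects to $\mu\chi_0\hat y$. So the claimed inequality holds with
$$Z=F_z(v)-F_z(\hat v),\qquad Q=v-\hat v-\gamma Z,\qquad A=\operatorname{diag}\big((1+\tfrac{\gamma\nu}2)^{-1}I,\,I\big),\qquad P=AQ.$$

It remains to bound $P$. Write $d=\|v-\hat v\|$ and $\beta=\beta_{\hat x}(y,\hat y)$. Since $\gamma\nu\le1$, we have $(1+\gamma\nu/2)^{-2}\le1-\gamma\nu/2$. The first block of $Q$ has squared norm at least $\frac12\|m-\hat m\|^2-\gamma^2\|Z\|^2$. Using (6),
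$$\|P\|^2\le\|Q\|^2-\tfrac{\gamma\nu}4\|m-\hat m\|^2+\tfrac{\gamma^2}2\|Z\|^2\le(1-\gamma)d^2-\gamma\lambda\beta+\tfrac32\gamma^2\|Z\|^2 .$$
The Lipschitz bounds and (4) give $\|Z\|\le Kd+\sqrt{2H_y\lambda\beta/\mu}$. Since $\gamma\le\bar\gamma$, we get $\|P\|^2\le(1-\gamma/2)d^2$.

(ii) Put $u=y-y^*(z)$ and $Z=\nabla_y\mathcal L(z,y^*(z))-\nabla_y\mathcal L(z,y)$. Nonexpansiveness gives the inequality with $P=u-\gamma Z/\mu$. We have $\langle Z,u\rangle\ge\mu\|u\|^2$, and (4) gives $\|Z\|^2\le H_y\langle Z,u\rangle$. Hence $\|P\|^2\le(1-\gamma)\|u\|^2$. ∎

The stepsize bound $\bar\gamma$ involves only the first power of $H_y$. This is why the growth of the dual gradient in case (b) will not affect the leading cost.

### 3.1 Convergence analysis in high probability

The first lemma is a standard clipping estimate; compare [11].

**Lemma 3.4.** Suppose $\mathbb E\|X-\mathbb EX\|^p\le\sigma^p$ and $\|\mathbb EX\|\le\tau/2$. Then $\zeta=\operatorname{clip}_\tau X-\mathbb EX$ satisfies
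$$\|\zeta-\mathbb E\zeta\|\le2\tau,\qquad\|\mathbb E\zeta\|\le2\sigma^p\tau^{1-p},\qquad\mathbb E\|\zeta\|^2\le2\sigma^p\tau^{2-p}.$$
In particular, $\tau\ge\sigma^qr^{1-q}$ implies $\|\mathbb E\zeta\|\le2r$.

*Proof.* The first bound is immediate. With $N=\|X-\mathbb EX\|$, we have $\|X-\operatorname{clip}_\tau X\|\le N\mathbf 1_{\{N>\tau/2\}}$ and $\|\zeta\|\le\min\{N,2\tau\}$. Taking expectations gives the other two. ∎

The next lemma replaces the recursion of Cutler et al. [3] that is used in [6]. We exponentiate a smoothed distance in place of the squared distance. This controls the sum of the errors without a union bound over time.

**Lemma 3.5.** Let $\vartheta$ be a bounded stopping time and $\gamma\in(0,1]$. Let $d_t\ge0$ be adapted, with $d_0$ deterministic. Suppose that on $\{t<\vartheta\}$,
$$d_{t+1}\le\|P_t+\gamma\zeta_t\|+\gamma b_t,\qquad\|P_t\|\le(1-\gamma/4)d_t,\tag{10}$$
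where $P_t$ and $b_t\ge0$ are $\mathcal F_t$-measurable, $\mathbb E_t\zeta_t=0$, $\|\zeta_t\|\le\tau$ and $\mathbb E_t\|\zeta_t\|^2\le V$. For $a>0$, put
$$W=\tau+\frac{\gamma\tau^2+32V}a,\qquad c_t=\frac{3(\gamma V+b_t^2)}a .$$

(i) With probability at least $1-\delta$,
$$\sum_{t<\vartheta}(d_t-a)_+\le16\Big(\frac{d_0}\gamma+\sum_{t<\vartheta}c_t+W\log\frac1\delta\Big).$$

(ii) If $c_t\le c$ for a constant $c$, then for each $k$, with probability at least $1-\delta$,
$$d_k\mathbf 1_{\{k\le\vartheta\}}\le a+e^{-\gamma k/16}d_0+16c+\gamma W\log\tfrac1\delta .$$

*Proof.* Put $\varphi_t=\sqrt{a^2+d_t^2}$, $\omega_t=\varphi_t-a$ and $h_t=d_t^2/\varphi_t$. Then $(d_t-a)_+\le\omega_t\le\min\{d_t,h_t\}$. Let $P_t'=(1+\gamma/4)P_t$, so that $\|P_t'\|\le d_t$. On $\{t<\vartheta\}$, Young's inequality gives
$$d_{t+1}^2\le(1-\tfrac\gamma4)d_t^2+2\gamma\langle P_t',\zeta_t\rangle+2\gamma^2\|\zeta_t\|^2+5\gamma b_t^2 .$$
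By concavity of the square root,
$$\omega_{t+1}\le\omega_t+\gamma\Big(-\frac{h_t}8+X_t+\frac{5b_t^2}{2a}\Big),\qquad X_t=\frac{\langle P_t',\zeta_t\rangle}{\varphi_t}+\frac{\gamma\|\zeta_t\|^2}a\le W.$$
We have $\mathbb E_tX_t\le\gamma V/a$ and $\mathbb E_tX_t^2\le2Vh_t/a+2\gamma^2\tau^2V/a^2$. Since $e^s\le1+s+s^2$ for $s\le1$, it follows that $W\log\mathbb E_te^{X_t/W}\le h_t/16+3\gamma V/a$. Hence
$$\mathbb E_t\exp\frac{\omega_{t+1}}{\gamma W}\le\exp\frac{(1-\gamma/16)\omega_t+\gamma c_t}{\gamma W}.\tag{11}$$
Thus $\exp\big[(\omega_k+\gamma\sum_{t<k}(\omega_t/16-c_t))/(\gamma W)\big]$, stopped at $\vartheta$, is a supermartingale. Markov's inequality at time $\vartheta$ proves (i).

For (ii), inequality (11) holds for all $t$ once $\omega_t$ is replaced by $\bar\omega_t=\omega_t\mathbf 1_{\{t\le\vartheta\}}$ and $c_t$ by $c$. Jensen's inequality and induction give
$$\gamma W\log\mathbb Ee^{\bar\omega_k/(\gamma W)}\le(1-\gamma/16)^kd_0+16c.$$
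Apply Markov's inequality again. ∎

**Theorem 3.6.** Under Assumptions 1–5, there are $\alpha_0,C_1>0$, depending only on the constants in those assumptions, with the following property. Let $\alpha\le\alpha_0$, $\delta\in(0,1)$, and
$$T\ge8^{1+q/2}\,\mathcal C\,\alpha^{-2-q}+C_1\alpha^{-q}\log(e/\delta).\tag{12}$$
With $\chi=\sqrt{8\Lambda/\mu}$, choose
$$\eta=\frac\Delta{\alpha T},\qquad\gamma_x=\frac{8L\eta}\alpha,\qquad\gamma_y=\frac{8\Lambda\eta}\alpha,\qquad\tau_x=\sigma_x^q\alpha^{1-q},$$
$$\tau_y=\max\Big\{\sigma_y^q\Big(\frac\alpha\chi\Big)^{1-q},\frac{2H_y}{L_{y,1}}\Big\},\qquad\tau_w=\max\Big\{\sigma_y^q\Big(\frac{\mu D}{100}\Big)^{1-q},\frac{2H_y}{L_{y,1}}\Big\}.$$
Under strong coupling, take $(\theta,\tau_m)=(1/\lambda,\rho)$ and let $g_t=g(x^t)$. Under weak coupling, take $(\theta,\tau_m)=(0,\infty)$ and let $g_t=\|\nabla\Phi(x^t)\|$. Then, with probability at least $1-\delta$, all iterates lie in $S$ and
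$$\frac1T\sum_{t<T}g_t\le8000\,\alpha.\tag{13}$$
Consequently, whenever $T\ge C_*\log(e/\delta)$, a suitable choice of $\alpha$ gives, with probability at least $1-\delta$,
$$\frac1T\sum_{t<T}\|\nabla\Phi(x^t)\|\le C_*\Big[T^{-\frac1{q+2}}+\Big(\frac{\log(e/\delta)}T\Big)^{1/q}\Big].\tag{14}$$

*Proof.* No constant $C_*$ in Steps 1–5 depends on $\alpha_0$ or $C_1$. Condition (12) gives
$$\gamma_x\le(\alpha/\sigma_x)^q,\qquad\gamma_y\le(\alpha/(\chi\sigma_y))^q,\qquad\eta\le C_*\alpha^{1+q}.$$
Since $H_y\le C_*/\alpha$ and $q\ge2$, a small $\alpha_0$ ensures
$$\gamma_x,\gamma_y\le\bar\gamma,\qquad\eta\le R/(8K),\qquad H_\Phi\eta\le2\alpha,\qquad\tau_x\ge2M.$$

**Step 1: localization.** As in [6, 13], we stop the process when it leaves a good region. Let $\vartheta$ be the first $t<T$ with $x^{t+1}\notin S$ or $\|w^t-y^*(x^t)\|>2D$, and let $\vartheta=T$ if there is none. This is a stopping time because $x^{t+1}$ is $\mathcal F_t$-measurable.

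For $t\le\vartheta$, the point $x^t$ is admissible. In case (a) this follows from Lemma 3.1(i). In case (b), summing the $H$-Lipschitz bound along the path gives
$$\|\nabla_y\mathcal L(x^t,y^0)\|\le B+H\eta T=B+H\Delta/\alpha.$$
Every point of $\mathcal N(x^t)$ is within $1/L_1+19D$ of $(x^t,y^0)$, so Lemma 3.1(i) applies again.

For $t<\vartheta$ we have $g_t\le M$ and
$$y^*(x^t),\ \hat y(x^t)\in\mathcal Y_t\subseteq\mathbb B(y^*(x^t),5D).\tag{15}$$
Hence $\|y^t-y^*(x^t)\|\le6D$ for all $t\le\vartheta$.

**Step 2: the safeguard.** We claim that, with probability at least $1-\delta/5$,
$$\|w^t-y^*(x^t)\|\le2D\quad\text{for all }t\le\vartheta.\tag{16}$$
In case (b) this always holds. In case (a), $\tau_w$ is a constant. By Lemmas 3.3(ii) and 3.4, the distance in (16) satisfies (10) with $\gamma=\gamma_y$, with $\tau,V\le C_*$, and with
$$b_t=\frac D{50}+\frac{H\eta}{\mu\gamma_y}\le\frac D{50}+C_*\alpha\le\frac D{40}.$$
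Apply Lemma 3.5(ii) with $a=D/4$ and failure probability $\delta/(5T)$ at each time. The distance is then at most $1.37D+C_*\gamma_y\log(5T/\delta)$. Since $\gamma_y=8\Lambda\Delta/(\alpha^2T)$, condition (12) gives
$$\gamma_y\log(5T/\delta)\le C_*\big(\alpha^q\log(e/\alpha)+1/C_1\big).$$
This proves (16) for small $\alpha_0$ and large $C_1$.

**Step 3: sums of tracking errors.** Let $\zeta_x^t,\zeta_y^t$ be the clipped stochastic gradients in the updates of $m$ and $y$, minus the true gradients at $(\tilde x^t,y^t)$. If $p<2$, the first entry defining $\tau_y$ is the larger one for small $\alpha$. If $p=2$, the second-moment bound of Lemma 3.4 does not involve the threshold. So for $t<\vartheta$,
$$\|\mathbb E_t\zeta_x^t\|,\ \|\mathbb E_t\chi\zeta_y^t\|\le2\alpha,\qquad\mathbb E_t\|\zeta_x^t\|^2\le2\sigma_x^q\alpha^{2-q},\qquad\mathbb E_t\|\chi\zeta_y^t\|^2\le2(\chi\sigma_y)^q\alpha^{2-q}.$$
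Both errors are bounded by $C_*\alpha^{1-q}$. Whenever we use (10), we center the errors and put their means into $b_t$.

Call a process *regular* if it satisfies (10) with $\gamma\in\{\gamma_x,\gamma_y\}$ and
$$d_0\le C_*,\quad\tau\le C_*\alpha^{1-q},\quad V\le C_*\alpha^{2-q},\quad\gamma V\le4\alpha^2,\quad b_t\le4\alpha+C_*\alpha g_t .$$
For such a process, $d_0/\gamma\le C_*\alpha^2T$ and $c_t\le(60\alpha^2+C_*\alpha^2g_t)/a$. Also $W\le C_*\alpha^{1-q}$ when $a\ge\alpha$. Put
$$\mathcal R=\alpha^2T+\alpha^{1-q}\log(e/\delta)+\alpha\sum_{t<\vartheta}g_t .$$
Apply Lemma 3.5(i) with $a=\alpha$, and again with a fixed constant $a=a_*$. With probability at least $1-2\delta/5$,
$$\sum_{t<\vartheta}d_t\le961\alpha T+C_*\mathcal R,\qquad\sum_{t<\vartheta}(d_t-a_*)_+\le C_*\mathcal R.\tag{17}$$

Let $U=\Psi$ under strong coupling and $U=\Phi$ under weak coupling. Steps 4 and 5 show that, with probability at least $1-4\delta/5$,
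$$\frac{U(x^\vartheta)-U(x^0)}\eta\le-\frac34\sum_{t<\vartheta}g_t+3847\alpha T+C_*\mathcal R.\tag{18}$$
Both steps use the elementary bound $\langle u,m/\|m\|\rangle\ge\|u\|-2\|m-u\|$.

**Step 4: strong coupling.** Here $\chi=\chi_0$, $\gamma_x=\gamma_y=:\gamma$, and $\lambda\eta=\gamma\alpha$. The encoding $v^t$ of $(m^t,y^t)$ follows the update in Lemma 3.3(i), with $\zeta=(\zeta_x^t,\chi\zeta_y^t)$. By Lemma 3.2(iii), its target moves by at most $\gamma\alpha(1+4Kg_t/\rho)$ in one step. Hence $d_t=\|v^t-\hat v(x^t)\|$ is regular.

Use $\hat m(x^t)$ as a feasible point in the definition of $\Psi(x^{t+1})$. By (5),
$$\begin{aligned}\frac{\Psi(x^{t+1})-\Psi(x^t)}\eta&\le-g_t+2\Big(1+\frac{g_t}\rho\Big)d_t+\alpha\\&\le-\frac34g_t+2d_t+\frac{2M}\rho\Big(d_t-\frac\rho8\Big)_++\alpha .\end{aligned}$$
Summing and using (17) with $a_*=\rho/8$ gives (18).

**Step 5: weak coupling.** Here $\mu\chi=\sqrt8L_c$ and $\Lambda=L_c^2/\mu<L$. At $(x^t,y^*(x^t))$ we have $\ell_c\le l_t:=L_c+L_1g_t$. For small $\alpha$, Lemma 3.1 gives
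$$\|y^*(x^{t+1})-y^*(x^t)\|\le\frac{2l_t\eta}\mu\le\frac{\gamma_y\alpha(1+C_*g_t)}{\mu\chi}.$$
Changing the two arguments of $\nabla_x\mathcal L$ one at a time then gives
$$\|\nabla\Phi(x^{t+1})-\nabla\Phi(x^t)\|\le2(L+L_1g_t)\eta+\frac{4l_t^2\eta}\mu\le\gamma_x\alpha(1+C_*g_t).\tag{19}$$
By Lemma 3.3(ii), the process $d_t=\mu\chi\|y^t-y^*(x^t)\|$ is regular.

On the segment from $y^*(x^t)$ to $y^t$, the map $\nabla_x\mathcal L(x^t,\cdot)$ is $2l_t$-Lipschitz up to distance $1/(32L_1)$, and $H$-Lipschitz afterwards. With $a_*=\mu\chi/(32L_1)$, this yields
$$\|\nabla_x\mathcal L(x^t,y^t)-\nabla\Phi(x^t)\|\le d_t+\tfrac1{16}g_t+C_*(d_t-a_*)_+ .\tag{20}$$
Define $u_0=-\nabla\Phi(x^0)$ and $u_{t+1}=(1-\gamma_x)u_t+\gamma_x\zeta_x^t$. Then $\|u_t\|$ is regular as well. The remainder $e_t=m^t-\nabla\Phi(x^t)-u_t$ satisfies $e_0=0$ and
$$e_{t+1}=(1-\gamma_x)e_t+\gamma_x\big(\nabla_x\mathcal L(x^t,y^t)-\nabla\Phi(x^t)\big)+\nabla\Phi(x^t)-\nabla\Phi(x^{t+1}).$$
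Sum this recursion using (19) and (20), and apply (17) to both regular processes. We get
$$\sum_{t<\vartheta}\|m^t-\nabla\Phi(x^t)\|\le1923\alpha T+\frac1{16}\sum_{t<\vartheta}g_t+C_*\mathcal R .$$
Since $\Phi(x^{t+1})-\Phi(x^t)\le\eta\big(-g_t+2\|m^t-\nabla\Phi(x^t)\|+\alpha\big)$, inequality (18) follows.

**Step 6: removing the stopping time.** Work on the events (16) and (18). For small $\alpha_0$ and large $C_1$, the term $C_*\mathcal R$ in (18) is at most $100\alpha T+\frac14\sum_{t<\vartheta}g_t$. Since $\eta\alpha T=\Delta$ and $U(x^0)\le\Phi^*+\Delta$,
$$U(x^\vartheta)+\frac\eta2\sum_{t<\vartheta}g_t\le\Phi^*+3948\Delta .$$
If $\vartheta<T$, then $\Phi(x^{\vartheta+1})\le U(x^\vartheta)+2MR\le\Phi^*+3949\Delta$, so $x^{\vartheta+1}\in S$. Together with (16), this contradicts the definition of $\vartheta$. Hence $\vartheta=T$, and $U\ge\Phi^*$ gives (13).

For (14), take the least $\alpha$ for which each term on the right of (12) is at most $T/2$, and use Lemma 3.2(ii). ∎

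For $p=2$, the bound (14) is $C_*\big(T^{-1/4}+\sqrt{\log(e/\delta)/T}\big)$. It removes the logarithm from the leading term of (2), using only finite variance.

Under strong coupling, (13) controls $\nabla\Phi$ at the proximal points. To return one stationary point while keeping the coefficient $\mathcal C$, we select an iterate and compute its proximal point. Such a final refinement is also used in [12, 14, 19].

**Lemma 3.7.** Let $\alpha$ be sufficiently small and $z$ admissible. Suppose we are given a closed convex set $\mathcal Y'$ with $\hat y(z)\in\mathcal Y'\subseteq\mathcal Y\cap\mathbb B(y^*(z),6D)$. For $0<r\le\alpha$, a fixed budget of $C_*r^{-q}\log(e/\delta)$ oracle calls produces $m\in\mathbb B(0,\rho)$ such that $\|m-\hat m(z)\|\le r$ with probability at least $1-\delta$.

*Proof.* Start from $m=0$ and any $y\in\mathcal Y'$, so that $\|v-\hat v\|\le\bar r:=\rho+7\mu\chi_0D$. Let $J\ge0$ be least with $2^{J+1}r\ge\bar r$. We run stages $j=J,\dots,0$, with $r_j=2^jr\le\bar r$ and $\delta_j=2^{-j-1}\delta$.

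Stage $j$ makes $\lceil48/\gamma\rceil$ steps of the update in Lemma 3.3(i), with the vector $(G_x,\chi_0G_y)$ clipped at level $\tau$, where
$$\tau=\max\Big\{(\sigma_x+\chi_0\sigma_y)^q\Big(\frac{r_j}{100}\Big)^{1-q},\ 2M+\frac{2\chi_0H_y}{L_{y,1}}\Big\},\qquad\gamma=\frac{c_*r_j}{\tau\log(e/\delta_j)} .$$
A small $c_*\le1/100$ ensures $\gamma\le\bar\gamma$. By Lemma 3.4, recursion (10) holds with $b_t=r_j/50$, $V=\tau r_j/50$ and noise bound $2\tau$. For $a=r_j/4$, this gives $W\le5\tau$ and $16c_t\le r_j/8$. So if the stage starts within $2r_j$ of $\hat v$, Lemma 3.5(ii) shows that it ends within
$$\big(\tfrac14+2e^{-3}+\tfrac18+\tfrac1{20}\big)r_j<r_j$$
with probability at least $1-\delta_j$.

Finally, $\tau/r_j\le C_*\big(r_j^{-q}+(\alpha r_j)^{-1}\big)\le C_*2^{-j}r^{-q}$. Summing the stage lengths proves the claim. ∎

The selection rule below combines the post-optimization phase of Ghadimi and Lan [7] with a noisy knockout tournament as in [5].

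**Theorem 3.8.** Under Assumptions 1–5, let $\epsilon\le c_*$ and $\delta\in(0,1)$. Algorithm 1, followed by selection and refinement, returns $x_{\rm out}$ with $\mathbb P(\|\nabla\Phi(x_{\rm out})\|\le\epsilon)\ge1-\delta$. On every run, the number of oracle calls is at most
$$C_p\,\mathcal C\,\epsilon^{-2-q}+C_*\,\epsilon^{-q}\log\frac e\delta\,\Big(\log\log\frac{e^e}\delta\Big)^{q+1}.\tag{21}$$

*Proof.* Apply Theorem 3.6 with $\alpha=\epsilon/(2\cdot10^5)$ and failure probability $\delta/3$, and condition on a run in the event used in Step 6. Every $x^t$ is admissible and (15) holds, so Lemma 3.7 applies to each pair $(x^t,\mathcal Y_t)$. By (5), (13) and Lemma 3.2(ii), the scores $s_t=\|\hat m(x^t)\|$ have average at most $16000\alpha$. A uniformly random index therefore has score at most $128000\alpha$ with probability at least $7/8$.

Let $k=\lceil\log_2\log(e^2/\delta)\rceil$ and $\delta_j=\frac12\,4^{-2^j}$. Draw $2^k$ independent uniform indices. In round $j=0,\dots,k-1$, pair the surviving indices and estimate their scores by Lemma 3.7, with accuracy $\alpha/k$ and failure probability $\delta_j^2/2$. From each pair, keep the index with the smaller estimate.

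We claim that a survivor of $j$ rounds has score at most $(128000+2j/k)\alpha$, except with probability $\delta_j$. This holds for $j=0$. A winner of the next round can violate its bound only if both independent entrants violate theirs, or if an estimate fails. This has probability at most $2\delta_j^2=\delta_{j+1}$, which proves the claim. Note that $\delta_k\le\delta/3$. Each round costs at most $C_*2^k(k/\alpha)^q$ calls.

Let $z$ be the winning iterate. On the good event its score is at most $128002\alpha<\rho$, so the score equals $g(z)$ by (5). Use Lemma 3.7 once more, with accuracy $\alpha\min\{1,\lambda/H_\Phi\}$ and failure probability $\delta/3$. Return $x_{\rm out}=z-m/\lambda$. Then $\|\nabla\Phi(x_{\rm out})\|\le g(z)+\alpha\le\epsilon$. Adding the costs gives (21). ∎

For any fixed $c>0$, the second term of (21) is of lower order whenever $\delta\ge\exp(-\epsilon^{-2+c})$.

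### 3.2 Convergence analysis in expectation

To bound the contribution of the failure event, Gao and Liu assume that $\nabla\Phi$ is bounded along the iterates. They obtain the rate $T^{-1/7}$. In our setting, exponentially small failure probabilities are cheap enough to make that assumption unnecessary.

**Theorem 3.9.** Under Assumptions 1–5 and for $\epsilon\le c_*$, the procedure of Theorem 3.8 can be tuned to give $\mathbb E\|\nabla\Phi(x_{\rm out})\|\le\epsilon$ with at most $C_p\,\mathcal C\,\epsilon^{-2-q}$ oracle calls.

*Proof.* Run the procedure with accuracy $\epsilon/2$. On every run, and for every $\delta$,
$$\|x_{\rm out}-x^0\|\le\eta T+R\le C_*/\epsilon.$$
In case (a), $y^*$ is globally $(L_y/\mu)$-Lipschitz, by Lemma 3.1(iii) and subdivision. In case (b), its range has diameter at most $D$. Lemma 3.1(i) therefore gives the deterministic bound $\|\nabla\Phi(x_{\rm out})\|\le e^{C_2/\epsilon}$, with $C_2$ independent of $\epsilon$ and $\delta$.

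Choose $\delta=\frac\epsilon2e^{-C_2/\epsilon}$. The expected gradient norm is then at most $\epsilon$. The second term of (21) is at most $C_*\epsilon^{-q-1}\log^{q+1}(e/\epsilon)$, which is smaller than the first for small $\epsilon$. ∎

## 4 Lower Bounds

We use the hard instance of Arjevani et al. [1, Lemmas 6 and 7]. For each integer $J\ge4$ and each $\pi\in(0,1)$, they construct, in a sufficiently large dimension, a random function $F$ and an oracle with these properties.

- $F(0)-\inf F\le12J$, and $\nabla F$ is $155$-Lipschitz.
- The oracle's seed is Bernoulli$(\pi)$. The oracle is unbiased, with variance at most $23^2(1-\pi)/\pi$.
- For any randomized algorithm, with probability at least $1/2$, each of the first $(J-\log4)/(2\pi)$ queries has $\|\nabla F\|\ge1/2$.

Their explicit formula also gives $\|\nabla F(0)\|=\sqrt e<2$. For the dual noise we use the quadratic lifting of Zhang, Wu and Yang [18], calibrated here to the separate block constants.

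**Theorem 4.1.** Fix the constants in Assumptions 1–3 and 5, with $L_{y,0}\ge6\mu$. Consider unconstrained problems, so that $L_y=L_{y,0}$, in all dimensions. Let $\epsilon\le c_*$ and $\delta\le1/4$. Suppose a randomized algorithm makes at most $N$ oracle calls and outputs a nonempty list of at most $N$ points. Suppose that on every instance, the average of $\|\nabla\Phi\|$ over the list is at most $\epsilon$ with probability at least $1-\delta$. Then
$$N\ge c_p\big(\mathcal C\,\epsilon^{-2-q}+\sigma_x^q\,\epsilon^{-q}\log(1/\delta)\big).$$

*Proof.* All instances start at the origin. An unbiased oracle with seed $\xi\sim$ Bernoulli$(\pi)$ has error of the form $u(x)(\xi/\pi-1)$. The variance of this error is $\|u(x)\|^2(1-\pi)/\pi$, and its $p$-th moment is at most $2\|u(x)\|^p\pi^{1-p}$. For the oracle above, this gives $\|u(x)\|\le23$.

Given $\ell,\varsigma>0$, put
$$s=\frac{620\epsilon}\ell,\qquad F_\ell(x)=4\epsilon s\,F(x/s),\qquad J=\Big\lfloor\frac{\ell\Delta}{60000\,\epsilon^2}\Big\rfloor,\qquad\pi=\Big(\frac{184\epsilon}\varsigma\Big)^q .$$
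Then $F_\ell$ is $\ell$-smooth, its gap is at most $\Delta/2$, and $\|\nabla F_\ell(0)\|\le8\epsilon$. The scaled noise has $p$-th moment at most $\varsigma^p$. Count the output points as additional queries. With probability at least $1/2$, all of them have $\|\nabla F_\ell\|\ge2\epsilon$, unless
$$N\ge c_p\,\ell\Delta\varsigma^q\epsilon^{-2-q}.\tag{22}$$

*Primal noise.* Take $\mathcal L(x,y)=F_L(x)-\mu y^2/2$ and $\varsigma=\sigma_x$. Then $\Phi=F_L$, and (22) gives the first term of $\mathcal C$.

*Dual noise.* Take $\ell=\Lambda/16$, $b=\sqrt{\mu/\ell}$, $\varsigma=\sigma_y/b$, and
$$\mathcal L(x,y)=F_\ell(by)-\ell\|x-by\|^2 .$$
This function is $\mu$-strongly concave in $y$. Since $2\sqrt{\mu\ell}\le L_c/2$, its two partial gradients have Lipschitz constants at most
$$2\ell+2\sqrt{\mu\ell}\le L\qquad\text{and}\qquad3\mu+2\sqrt{\mu\ell}\le L_{y,0}.$$
One query to $F_\ell$ simulates one query to $\mathcal L$, with no primal noise and with dual noise level $b\varsigma=\sigma_y$.

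We have $\Phi\ge F_\ell$. Strong concavity gives $\Phi(0)\le F_\ell(0)+32\epsilon^2/\ell$ and $\|y^*(0)\|\le8\epsilon/\sqrt{\mu\ell}$. So Assumption 1 holds for small $\epsilon$.

With $w=by^*(x)$, optimality gives $\nabla\Phi(x)=2\ell(w-x)=\nabla F_\ell(w)$. Hence $\|\nabla F_\ell(x)\|\le\frac32\|\nabla\Phi(x)\|$, and $\|\nabla F_\ell(x)\|\ge2\epsilon$ forces $\|\nabla\Phi(x)\|>\epsilon$. Now (22) gives the second term of $\mathcal C$.

*Confidence.* Take $\mathcal L_\pm(x,y)=Lx^2/2\pm2\epsilon x-\mu y^2/2$, with exact dual gradients and $G_x=Lx\pm2\epsilon\xi/\pi$. Here $\xi\sim$ Bernoulli$(\pi)$ and $\pi=(4\epsilon/\sigma_x)^q\le1/2$. Both instances satisfy the assumptions for small $\epsilon$.

With probability at least $(1-\pi)^N\ge e^{-2\pi N}$, all seeds vanish and the two transcripts coincide. Since $|\Phi_+'|+|\Phi_-'|\ge4\epsilon$ everywhere, no list succeeds on both instances. Thus $2\delta\ge e^{-2\pi N}$, which gives $N\ge\log(1/\delta)/(4\pi)$.

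Averaging the three lower bounds proves the theorem. ∎

Theorem 4.1 shows that both terms of (14) are necessary, and that the leading term of (21) is optimal for unconstrained problems. By Markov's inequality, applied at accuracy $4\epsilon$ with $\delta=1/4$, Theorem 3.9 is optimal for these problems too.
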